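\documentclass[onecolumn]{autart}
\usepackage{amsmath,amssymb,mathptmx}
\def\<{\leqslant}
\def\>{\geqslant}
\def\wh{\widehat}
\def\mR{\mathbb{R}}
\def\rT{\mathrm{T}}
\def\rd{\mathrm{d}}
\def\Sp{\mathrm{Sp}}
\def\SL{\mathrm{SL}}
\def\tr{\mathop{\mathrm{tr}}}
\def\diag{\mathop{\mathrm{diag}}}
\def\ox{\otimes}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cC{\mathcal{C}}
\def\cE{\mathcal{E}}
\def\cG{\mathcal{G}}
\def\cH{\mathcal{H}}
\def\cL{\mathcal{L}}
\def\cN{\mathcal{N}}
\def\cR{\mathcal{R}}
\def\cT{\mathcal{T}}
\def\cV{\mathcal{V}}
\def\cRH{\mathcal{RH}}
\def\bA{\mathbf{A}}
\def\bB{\mathbf{B}}
\def\bC{\mathbf{C}}
\def\bE{\mathbf{E}}
\def\bT{\mathbf{T}}
\def\bx{\mathbf{x}}
\def\fg{\mathfrak{g}}
\def\fB{\mathfrak{B}}
\def\fM{\mathfrak{M}}
\def\eps{\varepsilon}
\def\done{\hfill$\blacksquare$}

\begin{document}
\begin{frontmatter}

\title{Quantum Coherent Controller Synthesis Without Additional Noise Channels: A Periodic Modulation Approach}
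\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper deals with coherent feedback control of a linear quantum plant when the controller is coupled only to the fields of the feedback loop. For time-invariant controllers, physical realizability is a quadratic matrix equation for the Youla-Ku\v{c}era parameter at every frequency. We allow the controller to be modulated periodically, with no bound on the strength or speed of modulation, and show that a single number $\sigma$ then governs the problem. It is half the sum of the poles and zeros of the plant block seen by the controller if this block has orthogonal feedthrough, and $-\infty$ otherwise. A stabilizable and detectable plant, for which the block is not a constant orthogonal matrix, has a stabilizing periodic coherent controller if and only if $\sigma<0$, and one controller mode then suffices. If $\sigma\>0$, nonlinear controllers whose closed-loop evolution obeys a product formula also fail. For weights with sufficient roll-off, the closed-loop maps of periodic coherent controllers are dense, in the weighted $\cH_2$ and $\cH_\infty$ norms, among those of classical periodic controllers whose closed-loop Floquet exponents sum to at least $\sigma$. If $\sigma=-\infty$, the optimal costs for strictly proper weights equal those of unconstrained model matching, and the steady-state covariance of a coherent LQG design with additional vacuum noises can be approached without them.
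\end{abstract}
\end{frontmatter}

\section{Introduction}
Coherent feedback acts on a quantum plant through a second quantum system, with no measurement in the loop. In the linear theory, both systems are open quantum harmonic oscillators coupled by bosonic fields, and the controller has to satisfy physical realizability (PR) conditions \cite{JNP08,NJP09}. The usual way to meet them is to design a classical controller and supply it with additional vacuum fields \cite{JNP08}. The number of fields needed for a given state-space realization was found in \cite{VP17}. Such fields are also used in time-varying designs \cite{MP12} and in the recent $\cH_\infty$ synthesis of \cite{ZP26}. Each of them is a further port of the device and a further source of noise.

Sichani and Petersen \cite{SP17}, continuing \cite{SPV15}, formulated the synthesis problem with all the fields fixed in advance. They described the stabilizing time-invariant PR controllers by a quadratic equation for the Youla-Ku\v{c}era parameter, and posed weighted $\cH_2$ and $\cH_\infty$ problems as model matching subject to this equation. They also proved that no such controller exists if the block $P_{22}$ of the plant, which is seen by the controller, is $(J,J)$-unitary. A tractable test for stabilizability and the solution of the two optimization problems were left open. It is also natural to ask which of these restrictions are imposed by quantum mechanics, and which come from linearity and time invariance.

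In the present paper, we answer these questions for controllers whose Hamiltonian and coupling operators may vary periodically in time. The answers are expressed in terms of
\begin{equation}\label{sigma}
 \sigma:=\begin{cases}
 \frac12\big(\text{sum of the poles of }P_{22}+\text{sum of the zeros of }P_{22}\big)
   &\text{if $P_{22}(\infty)$ is orthogonal},\\
 -\infty&\text{otherwise}.
 \end{cases}
\end{equation}
We assume that the plant is stabilizable and detectable in the classical sense, and that $P_{22}$ is not a constant orthogonal matrix.
\begin{enumerate}
\item A stabilizing periodic coherent controller exists if and only if $\sigma<0$. One mode suffices, whatever the order of the plant (Theorem~\ref{thm:stab}). This covers plants which no time-invariant linear coherent controller can stabilize (Example~\ref{ex}).
\item If $\sigma\>0$, nonlinear and arbitrarily time-varying coherent controllers fail as well, provided the closed-loop evolution is given by a product formula (Theorem~\ref{thm:nogo}). The plants in the no-go result of \cite{SP17} lie on the boundary $\sigma=0$.
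\item For weights with sufficient roll-off, every stabilizing classical controller whose closed-loop poles, or Floquet exponents, sum to at least $\sigma$ can be imitated to any accuracy by a periodic coherent controller (Theorem~\ref{thm:dense}). Coherent controllers satisfy this scalar inequality themselves, so it replaces the PR constraint. For $\sigma=-\infty$ and strictly proper weights, the two problems of \cite{SP17} acquire the optimal values of classical model matching (Corollary~\ref{cor:cost}).
\item If $\sigma=-\infty$, the additional vacuum fields of a coherent LQG controller can be removed with an arbitrarily small change in the steady-state covariance (Theorem~\ref{thm:vac}).
\end{enumerate}
The main step behind the third result is that the controller can borrow the plant for a short time to apply an arbitrary volume-preserving linear map to its own variables, and leave the plant exactly on its free trajectory.

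Several ingredients have precedents. Negative trace is the stabilizability condition in vibrational control \cite{M80} and in stabilization by noise \cite{ACW83}, where the system matrix is perturbed directly. The freedom offered by periodic classical controllers is known from \cite{KPT85,K87}, and our bracket computations follow the theory of control systems on Lie groups \cite{JS72}. Pulses which return a mediating oscillator to its initial state are used in quantum gates \cite{SM00}. We also use the balancing of dissipative and Hamiltonian couplings \cite{MC15} and decoupling by sign reversals \cite{VKL99}. The no-go theorem is related to the determinant bound for the entropy gain of Gaussian channels \cite{H10}.

The paper is organised as follows. Section~\ref{sec:not} fixes the notation, and Section~\ref{sec:sys} specifies the plant and the controllers. Section~\ref{sec:port} interprets $\sigma$ and introduces convenient loop variables. Stabilization is treated in Section~\ref{sec:stab}, and nonlinear controllers in Section~\ref{sec:nogo}. Section~\ref{sec:perf} is devoted to the weighted control problems, and Section~\ref{sec:vac} to vacuum noise. Section~\ref{sec:conc} concludes the paper. Appendix~\ref{app} proves an approximation lemma for periodic systems.

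\section{Notation}\label{sec:not}
As in \cite{SP17}, $J_r:=I_{r/2}\ox{\scriptsize\begin{bmatrix}0&1\\-1&0\end{bmatrix}}$, and the subscript is usually omitted. The group $\Sp(r)$ consists of the orthogonal matrices which commute with $J_r$. Real matrices commuting with $J$ can be identified with complex matrices of half the order, and $\Sp(r)$ then becomes the unitary group. The group of real matrices of order $r$ with unit determinant is $\SL(r)$.

For a real rational matrix $F$, we put $F^\sim(s):=F(-s)^\rT$ and call a square $F$ $(J,J)$-unitary if $FJF^\sim=J$. Poles are counted with their McMillan multiplicities, and the zeros of $F$ are the poles of $F^{-1}$. If $F$ is a polynomial matrix, $F(\partial)$ is the differential operator obtained by substituting $\rd/\rd t$ for $s$. For a causal $T$-periodic operator $G$ with kernel $g(t,t')$, the norm $\|G\|_\infty$ is the $L^2$-induced norm, and
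\[
 \|G\|_2^2:=\frac1T\int_0^T\!\!\int_{t'}^\infty\|g(t,t')\|_{\rm F}^2\,\rd t\,\rd t',
\]
where $\|\cdot\|_{\rm F}$ is the Frobenius norm \cite{BP92}. In the time-invariant case these are the usual $\cH_\infty$ and $\cH_2$ norms. For an operator, $O(h)$ means that its Hilbert-Schmidt norm is $O(h)$.

\section{Linear Quantum Plants and Periodic Coherent Controllers}\label{sec:sys}
The plant is a linear quantum stochastic system (LQSS) with a vector $x$ of $n$ self-adjoint variables satisfying $[x,x^\rT]=2i\Theta$, where $\Theta$ is real, antisymmetric and nonsingular. In terms of the formal time derivatives of the fields, its equations are
\begin{equation}\label{plant}
 \dot x=Ax+B_1r+B_2u,\qquad z=C_1x+D_{11}r+D_{12}u,\qquad y=C_2x+D_{21}r+D_{22}u .
\end{equation}
Here $r$ and $z$ are exogenous, while $u$ and $y$ have even dimension $\mu$ and belong to the feedback loop. The same equations hold for the mean values. The block matrices $B$, $C$, $D$ satisfy the PR conditions
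\begin{equation}\label{PR}
 A\Theta+\Theta A^\rT+BJB^\rT=0,\qquad C=-DJB^\rT\Theta^{-1},\qquad D\in\Sp(m),
\end{equation}
so that the transfer matrix $P=(P_{jk})$ is $(J,J)$-unitary \cite{SP17}. \emph{Throughout the paper, $(A,B_2,C_2)$ is stabilizable and detectable, and $P_{22}$ is not a constant orthogonal matrix.} The McMillan degree of $P_{22}$ is denoted by $n_0$.

\begin{defn}\label{def:K}
A \emph{$T$-periodic controller} $K$ is a system
\[
 \dot\xi=a(t)\xi+b(t)y,\qquad u=c(t)\xi+d(t)y,\qquad \dim\xi\>1,
\]
with bounded piecewise continuous $T$-periodic real coefficients, such that $(I-D_{22}d)^{-1}$ is bounded. It is \emph{stabilizing} if the closed-loop system is exponentially stable. It is \emph{coherent}, with $k$ modes, if $\xi=(q,p)$ has dimension $2k$ and, at every time,
\begin{equation}\label{PRK}
 a=\theta R-\tfrac12bJb^\rT\theta^{-1},\qquad c=-dJb^\rT\theta^{-1},\qquad d\in\Sp(\mu),\qquad
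 R=R^\rT,\qquad \theta:=\begin{bmatrix}0&I_k\\-I_k&0\end{bmatrix}.
\end{equation}
\end{defn}
A coherent controller is an oscillator with $[\xi,\xi^\rT]=2i\theta$, whose Hamiltonian and coupling operators are specified by the free parameters $R(t)$ and $b(t)$. Its only input is $y$. Any noise fields allotted to the controller are routed through $P$, as in \cite{SP17}, and none can be added during the design. Constant coefficients give the controllers of \cite{SP17}.

\section{Phase-Space Volume and Port Variables}\label{sec:port}
For a periodic controller $K$, let $\lambda(K)$ be the time average of the trace of the state matrix of the loop formed by $K$ and a minimal realization of $P_{22}$. By Liouville's formula, $\lambda(K)$ is the sum of the real parts of the Floquet exponents of this loop. For time-invariant $K$, it is the sum of the closed-loop poles. The following lemma shows that a finite $\sigma$ is a rate of change of phase-space volume which coherent feedback cannot alter.

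\begin{lem}\label{lem:trace}
If $D_{22}$ is orthogonal, then $\lambda(K)=\sigma$ for every periodic coherent controller $K$. If $P_{22}$ is $(J,J)$-unitary, then $\sigma=0$.
\end{lem}
\begin{pf}
Pass to a minimal realization of $P_{22}$, which leaves the Markov parameter $C_2B_2$ unchanged. The zeros of $P_{22}$ are the eigenvalues of $A-B_2D_{22}^\rT C_2$, so that
\begin{equation}\label{sigmatr}
 \sigma=\tr\big(A-\tfrac12B_2D_{22}^\rT C_2\big).
\end{equation}
Put $U_1:=dD_{22}$, $U_2:=D_{22}d$, $Y_1:=D_{22}^\rT C_2B_2$ and $Y_2:=d^\rT cb$. The closed-loop state matrix has trace
\[
 \tr A+\tr a+\sum_{j=1}^2\tr\big((I-U_j)^{-1}U_jY_j\big).
\]
By (\ref{PR}) and (\ref{PRK}), each $Y_j$ is $J$ times an antisymmetric matrix, and $\tr a=\frac12\tr Y_2$. Since $U_j\in\Sp(\mu)$, the matrix $(I-U_j)^{-1}U_j+\frac12I$ is antisymmetric and commutes with $J$. Its product with $J$ is therefore symmetric, and the $j$th term of the sum equals $-\frac12\tr Y_j$. Hence the closed-loop trace equals (\ref{sigmatr}) at all times.

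If $P_{22}$ is $(J,J)$-unitary, then $D_{22}$ is symplectic and commutes with $J$, so it is orthogonal. Also, $P_{22}^{-1}=-JP_{22}^\sim J$, so the zeros are the negatives of the poles. \done
\end{pf}

We now return to a general plant. Let $D_{22}=HO$ be a polar decomposition, where $H\succcurlyeq0$ commutes with $J$ and $O\in\Sp(\mu)$. Put
\[
 d_0:=-O^\rT,\qquad \Delta:=(I-D_{22}d_0)^{-1}=(I+H)^{-1},\qquad S:=(I-P_{22}d_0)^{-1}.
\]
All the coherent controllers constructed below have $d=d_0$. We replace $(u,y)$ with the \emph{port variables} $(f,\eta)$ defined by
\begin{equation}\label{feta}
 u=d_0(y+Jf),\qquad \eta=y+\tfrac12Jf .
\end{equation}

\begin{lem}\label{lem:port}
The plant and a coherent controller with $d=d_0$ are described by
\begin{align}
 \dot x&=A_0x+B_0f+B_rr,& \eta&=C_0x+D_0f+D_rr,\label{portP}\\
 \dot\xi&=\theta R\xi+b\eta,& f&=b^\rT\theta\xi,\label{portK}
\end{align}
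where $A_0:=A+B_2d_0\Delta C_2$, $B_0:=B_2d_0\Delta J$, $C_0:=\Delta C_2$, $D_0:=(\Delta-\frac12I)J$, $D_r:=\Delta D_{21}$ and $B_r:=B_1+B_2d_0D_r$. The matrix $D_0=\frac12D_rD_r^\rT J$ is antisymmetric, and it vanishes if and only if $D_{22}$ is orthogonal. The transfer matrix $Z$ from $f$ to $\eta$ satisfies
\begin{equation}\label{ZZ}
 Z-Z^\sim=S\,(J-P_{22}JP_{22}^\sim)\,S^\sim .
\end{equation}
\end{lem}
\begin{pf}
Equations (\ref{plant}) and (\ref{feta}) give $y+Jf=\Delta(C_2x+D_{21}r+Jf)$, which implies (\ref{portP}). Equations (\ref{portK}) follow from (\ref{PRK}) and $\theta^{-1}=-\theta$. Since $D$ is orthogonal, $D_rD_r^\rT=\Delta(I-H^2)\Delta=2\Delta-I$. This symmetric matrix commutes with $J$ and vanishes only for $H=I$. Finally, $Z=(S-\frac12I)J$. With $F:=P_{22}d_0$, we obtain
\[
 Z-Z^\sim=SJ+JS^\sim-J=S\big(J(I-F^\sim)+(I-F)J-(I-F)J(I-F^\sim)\big)S^\sim=S(J-FJF^\sim)S^\sim,
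\]
which is (\ref{ZZ}) because $d_0Jd_0^\rT=J$. \done
\end{pf}

The triples $(A_0,B_0,C_0)$ and $(A,B_2,C_2)$ have the same reachable and unobservable subspaces and the same hidden modes. If $D_{22}$ is orthogonal, then $A_0=A-\frac12B_2D_{22}^\rT C_2$, and by (\ref{sigmatr}) its controllable and observable part has trace $\sigma$.

\section{Stabilization by a One-Mode Coherent Controller}\label{sec:stab}
The following lemma shows that a single modulated mode gives access to everything in the closed-loop dynamics which is not fixed by Lemma~\ref{lem:trace}.

\begin{lem}\label{lem:mono}
Suppose $\sigma<0$ and $T>0$. Consider the loops formed by a minimal realization of $P_{22}$ and $T$-periodic coherent controllers with one mode. Their monodromy matrices are dense among the real matrices of order $n_0+2$ with determinant $e^{\sigma T}$ if $\sigma$ is finite, and among those with positive determinant if $\sigma=-\infty$.
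\end{lem}
\begin{pf}
We use (\ref{portP}) and (\ref{portK}) with $r=0$, $k=1$ and $(A_0,B_0,C_0)$ minimal. Transition matrices will be written in the variables $(\tilde x,q,p)$, where $\tilde x:=e^{-A_0t}x$. Let $\cG$ be the set of matrices which, for every time interval, are limits of transition matrices over that interval. This set is closed, and it is a semigroup because intervals can be split. By the product and commutator formulas for matrix exponentials,
\[
 \fg:=\{M:\ e^{tM}\in\cG\text{ for all }t\in\mR\}
\]
is a Lie algebra. The monodromy matrix is $\diag(e^{A_0T},I_2)$ times the transition matrix over $[0,T]$. It thus suffices to prove that $\fg$ contains all traceless matrices, and also $\diag(0,I_2)$ if $\sigma=-\infty$.

Taking $b=0$ shows that $\fg$ contains every traceless matrix acting on $(q,p)$. Next, take $b=[0\ \ g(t)]^\rT$ with $g(t)\in\mR^\mu$, and $R=\diag(R_1,0)$ with a constant $R_1$. Then $q$ is constant, $f=-gq$ and $\dot p=g^\rT\eta-R_1q$. The transition over an interval is
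\[
 (\tilde x,q,p)\mapsto(\tilde x+vq,\ q,\ p+w^\rT\tilde x+\beta q),\qquad
 (v,w):=\int\big(-e^{-A_0t}B_0g,\ e^{A_0^\rT t}C_0^\rT g\big)\rd t,
\]
where $\beta$ can be given any value by the choice of $R_1$. By analyticity, for every interval the pair $(v,w)$ ranges over the same subspace
\[
 \cL:=\mathrm{span}\big\{(-e^{-A_0t}B_0g,\ e^{A_0^\rT t}C_0^\rT g):\ t\in\mR,\ g\in\mR^\mu\big\}.
\]
Therefore, for $(v,w)\in\cL$, the algebra $\fg$ contains
\[
 N(v,w):(\tilde x,q,p)\mapsto(vq,\,0,\,w^\rT\tilde x),\qquad
 N'(v,w):(\tilde x,q,p)\mapsto(vp,\,-w^\rT\tilde x,\,0).
\]
The second map is conjugate to the first by a rotation of the $(q,p)$-plane. Direct multiplication gives
\begin{align}
 [N'(v,w),N(v,w)]&=\diag\big(2vw^\rT,\,-(w^\rT v)I_2\big),\label{br1}\\
 [\diag(Y,\gamma I_2),N(v,w)]&=N\big((Y-\gamma I)v,\,(\gamma I-Y^\rT)w\big).\label{br2}
\end{align}
We claim that $N(v,-w)\in\fg$ for all $(v,w)\in\cL$.

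Suppose $\sigma=-\infty$, so that $D_0\ne0$. Let $R=0$, and let $b$ alternate rapidly between $b_1$ and $-b_1$. In the limit, the coupling terms cancel and $\dot\xi=b_1D_0b_1^\rT\theta\xi$. The antisymmetric matrix $b_1D_0b_1^\rT$ can be any multiple of $\theta$. Hence $\diag(0,I_2)\in\fg$, and the claim follows from (\ref{br2}).

Suppose $\sigma$ is finite, so that $D_0=0$. By (\ref{br1}) and (\ref{br2}), $3(w^\rT v)N(v,-w)\in\fg$. If $w^\rT v$ vanished identically on $\cL$, polarization would give $C_0e^{A_0t}B_0=-(C_0e^{-A_0t}B_0)^\rT$ for all $t$, that is, $Z=Z^\sim$. Then (\ref{ZZ}) and Lemma~\ref{lem:trace} would imply $\sigma=0$. Thus $w^\rT v\ne0$ on a dense subset of $\cL$, and the claim follows by continuity.

By minimality, both coordinate projections of $\cL$ are onto $\mR^{n_0}$. Hence $\fg$ contains $N(v,0)$, $N(0,w)$, $N'(v,0)$ and $N'(0,w)$ for all $v$ and $w$. These include every matrix unit which connects $\tilde x$ with $(q,p)$ in either direction. Together with the traceless matrices on $(q,p)$, they generate all traceless matrices. \done
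\end{pf}

\begin{thm}\label{thm:stab}
Under the standing assumptions of Section~\ref{sec:sys}, the following are equivalent:
\begin{description}
\item[(a)] $\sigma<0$;
\item[(b)] there exists a stabilizing periodic coherent controller;
\item[(c)] for every $T>0$, there exists a stabilizing $T$-periodic coherent controller with one mode.
\end{description}
\end{thm}
\begin{pf}
In the Kalman decomposition of $(A,B_2,C_2)$, the closed-loop state matrix is block triangular and the hidden blocks are Hurwitz. A controller is therefore stabilizing if and only if it stabilizes a minimal realization of $P_{22}$. If (a) holds, Lemma~\ref{lem:mono} provides a monodromy matrix close to $e^{\sigma T/(n_0+2)}I$, or to $\frac12I$ when $\sigma=-\infty$. This proves (c), which implies (b). If (b) holds and $\sigma$ is finite, then $\sigma=\lambda(K)<0$ by Lemma~\ref{lem:trace}. \done
\end{pf}

For finite $\sigma<0$, one mode also gives the best decay rate of the minimal loop. The proof approaches the rate $|\sigma|/(n_0+2)$, whereas Lemma~\ref{lem:trace} limits a controller with $k$ modes to $|\sigma|/(n_0+2k)$. The following example shows that modulation cannot be omitted from the theorem.

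\begin{exmp}\label{ex}
Let $\Theta=J_2$, $A=5I_2$, $B_1=[\sqrt3I_2\ \ 4\diag(1,-1)]$ and $B_2=\sqrt3I_2$. Let $D$ interchange the first and third fields, and define $C$ by (\ref{PR}). This is an amplifying cavity with $P_{22}=\frac{3}{5-s}I_2$ and $\sigma=-\infty$. For a time-invariant coherent controller $K$, the closed-loop characteristic polynomial is
\[
 \chi(s)=(s-5)^2\det(sI-a)\det\big(I-\tfrac{3}{5-s}K(s)\big).
\]
By (\ref{PRK}), $K(-s)^\rT JK(s)=J$ and $a-bd^\rT c=-\theta a^\rT\theta^{-1}$. The latter gives $\det K(s)=\det(-sI-a)/\det(sI-a)$. If $\pm4$ are not eigenvalues of $a$, then
\[
 \det\big(I-\tfrac13K(-4)\big)=\det\big(I-\tfrac13K(4)^{-1}\big)=\frac{\det(I-3K(4))}{9\det K(4)},
\]
and hence $\chi(-4)=9\chi(4)$. This identity extends to all $(R,b)$ by continuity. A real Hurwitz polynomial satisfies $|\chi(-4)|<|\chi(4)|$. Thus no time-invariant linear coherent controller, of any order, stabilizes this plant, while a modulated controller with one mode does.
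\end{exmp}

\section{A No-Go Result for Nonlinear Coherent Controllers}\label{sec:nogo}
Suppose $\sigma\>0$. Then $D_{22}$ is orthogonal, so $D_{12}=0$ and $D_{21}=0$. Let the controller now be an arbitrary Markovian open quantum system with input $y$ and output $u$, on a separable Hilbert space $\cH_K$. By the feedback reduction rule of \cite{GJ09}, closing the loop eliminates the loop fields, leaves the coupling to $r$ unchanged, and adds a Hamiltonian built from $C_2x$ and the controller operators. Without this Hamiltonian, the plant obeys $\dot x=A_0x+B_1r$. Let $\cT_t$ be the Heisenberg semigroup of the latter system with vacuum input, acting trivially on $\cH_K$. Let $\fB$ be the von Neumann algebra generated by the operators $e^{i\alpha^\rT C_2x}$, $\alpha\in\mR^\mu$, and all bounded operators on $\cH_K$. To avoid domain conditions on the Hamiltonian, we define the dynamics by the product formula.

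\begin{defn}\label{def:evol}
A \emph{coherent evolution} is a family of normal unital completely positive maps $\cE_t$, $t\>0$, on the bounded plant-controller operators with the following property. Each $\cE_t$ is the pointwise weak limit of a sequence of finite compositions of maps $\cT_\tau$, with total duration $t$, and conjugations by unitary operators from $\fB$.
\end{defn}

This includes bounded piecewise continuous Hamiltonians in $\fB$, instantaneous gates, and unbounded Hamiltonians affiliated with $\fB$ for which the Trotter formula converges. Fix an initial state of the controller, and let $\bE_v$ be the expectation when the plant starts independently in a Gaussian state with mean $v$ and a fixed covariance matrix. We call the evolution \emph{confining} if there exist a constant $c_0$ and a finite-rank projection $\Pi$ on $\cH_K$ such that
\begin{equation}\label{conf}
 \limsup_{t\to\infty}\bE_v\big(x(t)^\rT x(t)\big)\<c_0,\qquad
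 \liminf_{t\to\infty}\bE_v\,\cE_t(I\ox\Pi)\>\tfrac12\qquad\text{for all }v\in\mR^n .
\end{equation}
For a controller with finitely many modes, Markov's inequality gives (\ref{conf}) whenever the closed-loop second moments have an ultimate bound independent of $v$.

\begin{thm}\label{thm:nogo}
Under the standing assumptions of Section~\ref{sec:sys}, if $\sigma\>0$, then no coherent evolution is confining.
\end{thm}
\begin{pf}
Let $\cR$ and $\cN$ be the reachable and unobservable subspaces of $(A_0,B_2,C_2)$. The quotient $\cV:=\cR/(\cR\cap\cN)$ has dimension $n_0\>1$, and $A_0$ acts on it with trace $\sigma$. Let $\fM\supset\fB$ be the von Neumann algebra generated by $e^{i\alpha^\rT x}$, $\alpha\in\cN^\perp$, and the bounded operators on $\cH_K$. It is invariant under $\cT_t$, because $\cN^\perp$ is invariant under $A_0^\rT$. In a suitable orthonormal basis of $\cN^\perp$, the variables $\alpha^\rT x$ split into mutually commuting conjugate pairs and central variables. Hence $\fM$ is of type I and has a faithful normal semifinite trace.

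Let $\Omega$ be the average of $e^{i\alpha^\rT x}$ over the centred Gaussian distribution on $\cN^\perp$ with covariance $\eps I$. For small $\eps>0$, it is positive and injective. Indeed, in the above basis it is a product of Gaussian functions of the central variables and multiples of thermal density operators of the pairs. Also, $0\<I-\Omega\<\frac\eps2x^\rT x$, since $1-\cos\phi\<\phi^2/2$. If (\ref{conf}) holds and $\eps c_0\<\frac12$, then
\begin{equation}\label{low}
 \liminf_{t\to\infty}\bE_v\,\cE_t(\Omega\ox\Pi)\>\tfrac14\qquad\text{for all }v .
\end{equation}

Let $\Sigma(t)$ be the covariance matrix of the plant under $\cT_t$, and let $\omega_{t,v}$ be the Gaussian state with mean $v$ and covariance $\Sigma(t)$. On $\fM$, only the class of $v$ modulo $\cN$ matters. We can thus define normal weights on the positive elements of $\fM$ by
\[
 \varphi_t(Y):=\int_{\cV}(\omega_{t,v}\ox\mathrm{Tr}_{\cH_K})(Y)\,\rd v .
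\]
Since $\omega_{t,v}\circ\cT_\tau=\omega_{t+\tau,\,e^{A_0\tau}v}$, a change of variables gives
\begin{equation}\label{scale}
 \varphi_t\circ\cT_\tau=e^{-\sigma\tau}\varphi_{t+\tau}.
\end{equation}
Denote the orthogonal projection onto $\cN^\perp$ by the subscript $o$. The number $\omega_{t,v}(\Omega)$ is the mean of $\exp(-\frac\eps2|v_o+v'_o|^2)$ over a classical Gaussian vector $v'$ with covariance $\Sigma(t)$. The map $v\mapsto v_o$ is injective on $\cV$, so that
\begin{equation}\label{fin}
 \varphi_t(\Omega\ox\Pi)\<c_\eps\,\mathrm{rank}\,\Pi,\qquad c_\eps:=\int_{\cV}e^{-\eps|v_o|^2/2}\rd v<\infty .
\end{equation}
This holds for every finite-rank $\Pi$ and $\Omega$ is injective, so $\varphi_t$ is semifinite.

By the Radon-Nikodym theorem \cite{PT73}, a normal semifinite weight has a unique positive self-adjoint density with respect to the trace. It is therefore invariant under conjugation by a unitary operator in $\fM$ if and only if this operator commutes with the density. Now $\varphi_t$ is invariant under the unitary operators on $\cH_K$. It is also invariant under $e^{i\alpha^\rT C_2x}$, which displaces $x$ along the range of $\Theta C_2^\rT$. By (\ref{PR}), this is the range of $B_2$, and it lies in $\cR$. Thus the density commutes with the generators of $\fB$, and $\varphi_t$ is invariant under every unitary operator in $\fB$.

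By (\ref{scale}), each finite composition $\cE$ in Definition~\ref{def:evol} consequently satisfies $\varphi_0\circ\cE=e^{-\sigma t}\varphi_t$. The initial state of the controller is dominated by $\mathrm{Tr}_{\cH_K}$. Passing to the limit by Fatou's lemma and using (\ref{fin}), we obtain
\begin{equation}\label{liouville}
 \int_{\cV}\bE_v\,\cE_t(\Omega\ox\Pi)\,\rd v\<c_\eps\,e^{-\sigma t}\,\mathrm{rank}\,\Pi .
\end{equation}
The right-hand side is bounded for $\sigma\>0$. Under (\ref{low}), the left-hand side tends to infinity, again by Fatou's lemma. This is a contradiction. \done
\end{pf}

\section{Coherent Quantum Weighted $\cH_2$ and $\cH_\infty$ Control Problems}\label{sec:perf}
\subsection{The Weighted Closed-Loop System}
Suppose $\sigma<0$. By Lemma~\ref{lem:trace}, $J-P_{22}JP_{22}^\sim=P_{21}JP_{21}^\sim$ is not identically zero. Let $\kappa\>0$ be the order to which it vanishes at infinity. We consider weights $W_{\rm in},W_{\rm out}\in\cRH_\infty$ such that
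\begin{equation}\label{roll}
 W_{\rm in},\ W_{\rm out}\ \text{are strictly proper},\qquad
 W_{\rm out}P_{12},\ P_{21}W_{\rm in}=O(|s|^{-1-\kappa/2})\quad\text{as }s\to\infty .
\end{equation}
If $\sigma=-\infty$, then $\kappa=0$ and all strictly proper weights qualify. If $\sigma$ is finite, then $P_{12}$ and $P_{21}$ are strictly proper, $\kappa\>2$, and weights of order $O(|s|^{-\kappa/2})$ qualify. In particular, all strictly proper weights qualify when $C_2B_1JB_1^\rT C_2^\rT\ne0$, since then $\kappa=2$.

Let $r=W_{\rm in}\rho$ and $e=W_{\rm out}z$, and let $G_K$ be the closed-loop map from $\rho$ to $e$. The states of (\ref{portP}) and of stable realizations of the weights form a vector $\zeta$, of dimension $\ell$, which satisfies
\begin{equation}\label{gen}
 \dot\zeta=\cA\zeta+\cB_1\rho+\cB_2f,\qquad e=\cC_1\zeta,\qquad \eta=\cC_2\zeta+D_0f .
\end{equation}
The transfer matrix from $f$ to $\eta$ is still $Z$. Those from $f$ to $e$ and from $\rho$ to $\eta$ are
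\begin{equation}\label{Z12}
 Z_{12}=W_{\rm out}P_{12}d_0SJ=O(|s|^{-1-\kappa/2}),\qquad Z_{21}=SP_{21}W_{\rm in}=O(|s|^{-1-\kappa/2}).
\end{equation}

\subsection{Volume-Preserving Operations on the Controller Variables}
An isolated linear controller can transform its variables only by symplectic matrices. The following lemma shows that, with the help of the plant, it can apply any matrix of unit determinant.

\begin{lem}\label{lem:gate}
Suppose $\sigma<0$ and (\ref{roll}) holds. For every $L\in\SL(2k)$ and all sufficiently small $\tau>0$, the parameters $R(t)$ and $b(t)$ can be chosen on $[0,\tau]$ so that the solutions of (\ref{portK}) and (\ref{gen}) satisfy
\begin{equation}\label{gate}
 \zeta(\tau)=\zeta^\circ(\tau),\qquad \xi(\tau)=L\xi(0)+O(\tau)\rho,\qquad e=\cC_1\zeta^\circ+O(\tau)\xi(0)+O(\tau)\rho .
\end{equation}
Here $\rho$ and $e$ are regarded as elements of $L^2[0,\tau]$, and $\zeta^\circ$ solves (\ref{gen}) with $f=0$ and the same $\zeta(0)$ and $\rho$. The bounds are uniform over compact sets of matrices $L$.
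\end{lem}
\begin{pf}
First consider the shear $p_i\mapsto p_i+\beta q_j$. If $i=j$, it is symplectic and is obtained with $b=0$. Let $i\ne j$. Define the even polynomial $\pi(s):=\det(sI-\cA)\det(-sI-\cA)$ of degree $2\ell$. For a smooth function $\phi$ with values in $\mR^{\mu\times k}$ and compact support in $(0,\tau)$, put
\[
 g:=\pi(\partial)\phi,\qquad b:=[0\ \ g]^\rT,\qquad R:=\diag(R_1,0),
\]
where $R_1$ is constant and symmetric. Then $q$ is constant, $f=-gq$ and $\dot p=g^\rT\eta-R_1q$. The matrix $\pi(s)(sI-\cA)^{-1}\cB_2$ is a polynomial, so that
\begin{equation}\label{forced}
 \zeta=\zeta^\circ-\big(\pi(s)(sI-\cA)^{-1}\cB_2\big)(\partial)\phi\,q,\qquad
 e=\cC_1\zeta^\circ-(\pi Z_{12})(\partial)\phi\,q,\qquad
 \eta=\cC_2\zeta^\circ-(\pi Z)(\partial)\phi\,q .
\end{equation}
In particular, $\zeta(\tau)=\zeta^\circ(\tau)$. Similarly, $\Lambda:=\big(\pi(s)(-sI-\cA^\rT)^{-1}\cC_2^\rT\big)(\partial)\phi$ has compact support and satisfies $-\dot\Lambda-\cA^\rT\Lambda=\cC_2^\rT g$. Integration by parts gives $\int g^\rT\cC_2\zeta^\circ\rd t=\int\Lambda^\rT\cB_1\rho\,\rd t$, and hence
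\begin{equation}\label{ptau}
 p(\tau)=p(0)+(M-\tau R_1)q+\int_0^\tau\big((\pi Z_{21}^\sim)(\partial)\phi\big)^\rT\rho\,\rd t,\qquad
 M:=-\int_0^\tau\phi^\rT(\pi^2Z)(\partial)\phi\,\rd t .
\end{equation}
The symmetric part of $M-\tau R_1$ can be prescribed through $R_1$. The antisymmetric part is determined by
\[
 M-M^\rT=-\int_0^\tau\phi^\rT\big(\pi^2(Z-Z^\sim)\big)(\partial)\phi\,\rd t .
\]
By (\ref{ZZ}), $\pi^2(Z-Z^\sim)$ is a polynomial matrix of degree exactly $4\ell-\kappa$. Let $\Xi\ne0$ be its leading coefficient. Choose smooth vector functions $\phi_1,\phi_2$, with compact support in $(0,1)$, such that $\int\phi_1^\rT\Xi\phi_2^{(4\ell-\kappa)}\rd t=-1$. Let the $i$th and $j$th columns of $\phi$ be
\[
 \tau^{2\ell-(\kappa+1)/2}\phi_1(t/\tau),\qquad \beta'\,\tau^{2\ell-(\kappa+1)/2}\phi_2(t/\tau),
\]
and let the other columns vanish. Then $M-M^\rT$ is zero outside the positions $(i,j)$ and $(j,i)$, and its $(i,j)$th entry is $\beta'(1+O(\tau))$. A suitable $\beta'=\beta(1+O(\tau))$ and a suitable $R_1$ therefore produce the required shear exactly.

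By (\ref{Z12}), the polynomials $\pi Z_{12}$ and $\pi Z_{21}^\sim$ have degrees at most $2\ell-1-\kappa/2$. The $L^2$ norms of $(\pi Z_{12})(\partial)\phi$ and $(\pi Z_{21}^\sim)(\partial)\phi$ are thus at most of order
\[
 \tau^{2\ell-(\kappa+1)/2}\cdot\tau^{-(2\ell-1-\kappa/2)}\cdot\tau^{1/2}=\tau .
\]
Together with (\ref{forced}) and (\ref{ptau}), this proves (\ref{gate}) for the shear.

The change of variables $\xi\mapsto\theta\xi$ preserves the form of (\ref{portK}) and yields the shears $q_j\mapsto q_j+\beta p_i$. Every other elementary matrix is a commutator of two shears of these types. By Gaussian elimination with pivoting, the matrices in a compact subset of $\SL(2k)$ are products of a bounded number of elementary matrices with bounded entries. We implement the factors on equal consecutive subintervals of $[0,\tau]$. The relations (\ref{gate}) are preserved under such a concatenation. \done
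\end{pf}

\subsection{Replacement of Physical Realizability by a Scalar Inequality}
The following theorem is the main result of this section. Its proof uses Lemma~\ref{lem:step} of Appendix~\ref{app}, which converts estimates over short time steps into estimates in the $\cH_2$ and $\cH_\infty$ norms.

\begin{thm}\label{thm:dense}
Suppose $\sigma<0$ and the weights satisfy (\ref{roll}). Let $K$ be a stabilizing $T$-periodic controller, not necessarily coherent, such that
\begin{equation}\label{ineq}
 \lambda(K)\>\sigma .
\end{equation}
Then, for every $\eps>0$, there exists a stabilizing $T$-periodic coherent controller $K'$ with
\[
 \|G_{K'}-G_K\|_2+\|G_{K'}-G_K\|_\infty<\eps .
\]
The number of modes of $K'$ exceeds the order of $K$ by at most $\mu+1$. Conversely, every periodic coherent controller satisfies (\ref{ineq}).
\end{thm}
\begin{pf}
The converse follows from Lemma~\ref{lem:trace}. In the loop closed by $K$, the signals $u$ and $y$ are linear functions of $\xi$ and of $C_2x+D_{21}r=\Delta^{-1}\cC_2\zeta$. Hence the weighted closed-loop system has a state matrix of the form
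\begin{equation}\label{bA}
 \bA(t)=\begin{bmatrix}\cA+\cB_2\wh d\,\cC_2&\cB_2\wh c\\ \wh b\,\cC_2&\wh a\end{bmatrix},
\end{equation}
with bounded periodic $\wh a$, $\wh b$, $\wh c$, $\wh d$. For finite $\sigma$, the difference $\lambda(K)-\sigma$ is the mean of $\tr\bA-\tr\cA$. We make three successive approximations. The statements about this mean are to be ignored if $\sigma=-\infty$.

\emph{Step 1: making the inequality strict.} Replace $\wh a$ with $\wh a+\delta I$. For small $\delta>0$, stability is preserved, the kernel of $G_K$ changes by $O(\delta)$ times a decaying exponential, and the mean of $\tr\bA-\tr\cA$ becomes positive. Append a decoupled state $w\in\mR^\mu$ with $\dot w=-\delta'w$, and one more such state if this is needed to make the controller order $k$ even. For small $\delta'>0$, the mean remains positive.

\emph{Step 2: removing $\wh d$.} Divide the period into equal steps of length $h$, and let a bar denote the average over the current step. Let $M_1$ be the state matrix of the single coupling $\dot w=\cC_2\zeta$, and $M_2$ that of $\dot\zeta=\cB_2\bar dw$, where $\bar d$ is the average of $\wh d$. On the variables $(\zeta,w)$,
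\[
 [M_2,M_1]=\bar\Upsilon,\qquad \Upsilon(t):=\diag\big(\cB_2\wh d\,\cC_2,\ -\cC_2\cB_2\wh d\,\big),
\]
and we extend $\Upsilon$ by zero to the other variables. On the four quarters of the step, use the state matrix $\bA-\Upsilon$ plus $4h^{-1/2}$ times $M_1$, $M_2$, $-M_1$, $-M_2$, in this order. The transition matrix is $I+O(h^{1/2})$ within the step, and it is
\[
 I+h(\bar\bA-\bar\Upsilon)+h[M_2,M_1]+O(h^{3/2})=I+h\bar\bA+O(h^{3/2})
\]
over the whole step. Thus Lemma~\ref{lem:step} applies. The new state matrix has the same trace and is of the form (\ref{bA}) with $\wh d=0$. Fixing a small $h$, we may assume from now on that $\wh d=0$ and that $\tr\wh a$ has positive mean.

\emph{Step 3: coherent implementation.} Denote the controller state by $p\in\mR^k$. Append a decoupled state $q\in\mR^k$ with $\dot q=-\gamma q$, where $\gamma:=\frac1k\tr\wh a$ if $\sigma$ is finite, and $\gamma:=1$ otherwise. Since $\gamma$ has positive mean, the extended system is exponentially stable, and its input-output map is unchanged. Let $\bA$ now be its state matrix. We will reproduce it by (\ref{portK}) with $\xi=(q,p)$.

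Take a new step length $h$, and let $\bar a$, $\bar b$, $\bar c$, $\bar\gamma$ be the step averages of $\wh a$, $\wh b$, $\wh c$, $\gamma$. For constant $b$ and $R=0$, the state matrix of (\ref{portK}) and (\ref{gen}) is
\[
 \begin{bmatrix}\cA&\cB_2b^\rT\theta\\ b\,\cC_2&E(b)\end{bmatrix},\qquad E(b):=bD_0b^\rT\theta .
\]
Put $F:=\diag(-I_k,I_k)$, which belongs to $\SL(2k)$ because $k$ is even, and
\[
 b_1:=3\begin{bmatrix}\bar c^\rT\\ \bar b\end{bmatrix},\qquad
 Y:=\diag(-\bar\gamma I_k,\bar a)-\tfrac16\big(E(b_1)+FE(b_1)F+2E(b_2)\big).
\]
Here $b_2$ is chosen so that $\tr Y=0$. For finite $\sigma$, we have $E=0$ and take $b_2=0$. For $\sigma=-\infty$, the quadratic form $\tr E(b_2)$ takes both signs because $D_0\ne0$, so such a $b_2$ exists and can be bounded uniformly in $h$.

Divide the step into six equal parts, and use in succession
\[
 b=b_1,\qquad L=F,\qquad b=b_1,\qquad L=e^{hY}F,\qquad b=b_2,\qquad b=-b_2 .
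\]
In the second and fourth parts, the indicated matrices are implemented by Lemma~\ref{lem:gate}. In the other parts, $R=0$. To first order in $h$, the couplings due to $\pm b_2$ cancel, and those due to $b_1$ are averaged with their conjugates by $F$. Since
\[
 \tfrac16(I+F)b_1=\begin{bmatrix}0\\ \bar b\end{bmatrix},\qquad \tfrac16b_1^\rT\theta(I+F)=\begin{bmatrix}0&\bar c\end{bmatrix},
\]
the transition matrix over the step, in the variables $(\zeta,q,p)$, equals
\[
 I+h\begin{bmatrix}\cA&0&\cB_2\bar c\\0&-\bar\gamma I&0\\ \bar b\,\cC_2&0&\bar a\end{bmatrix}+O(h^2)=I+h\bar\bA+O(h^2).
\]
In the four parts with constant $b$, the state matrix is bounded uniformly in $h$. In the other two, (\ref{gate}) holds uniformly. Hence the input contributes $\cB_1\int\rho\,\rd t+O(h)\rho$ to $\zeta$ and $O(h)\rho$ to $\xi$. The output differs from $\cC_1\zeta$, evaluated at the beginning of the step, by operators of order $O(h)$ applied to the initial state and to $\rho$. Lemma~\ref{lem:step} applies again and completes the proof. \done
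\end{pf}

\subsection{Optimal Costs}
The Youla-Ku\v{c}era parameterization represents the weighted closed-loop maps of stabilizing time-invariant controllers as $\bT_0+\bT_1Q\bT_2$ with $Q\in\cRH_\infty$, where the stable transfer matrices $\bT_j$ depend only on the plant, its coprime factorizations and the weights \cite{F87,SP17}. In \cite{SP17}, the norm of this map is minimized subject to the quadratic PR equation for $Q$.

\begin{cor}\label{cor:cost}
Suppose $\sigma<0$ and (\ref{roll}) holds. Let $\|\cdot\|$ be either $\|\cdot\|_2$ or $\|\cdot\|_\infty$, and let $K$ range over stabilizing periodic controllers. Then
\begin{equation}\label{cost1}
 \inf_{K\ {\rm coherent}}\|G_K\|=\inf_{\lambda(K)\>\sigma}\|G_K\| .
\end{equation}
If $D_{22}$ is not orthogonal, then, for all strictly proper weights,
\begin{equation}\label{cost2}
 \inf_{K\ {\rm coherent}}\|G_K\|=\inf_{Q\in\cRH_\infty}\|\bT_0+\bT_1Q\bT_2\| .
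\end{equation}
\end{cor}
\begin{pf}
Equality (\ref{cost1}) follows from Theorem~\ref{thm:dense}. If $D_{22}$ is not orthogonal, (\ref{ineq}) is void. The parameters $Q$ which give proper controllers are dense in $\cRH_\infty$, so the left-hand side of (\ref{cost2}) does not exceed the right-hand side.

The reverse inequality is the classical fact that periodic controllers do not improve these norms for a time-invariant plant; cf.\ \cite{KPT85,SD91}. Indeed, the Youla-Ku\v{c}era formulas are algebraic and remain valid over the ring of exponentially stable $T$-periodic systems. Thus $G_K=\bT_0+\bT_1Q\bT_2$ with $Q$ in this ring. Both norms are convex and invariant under time shifts, so averaging $Q$ over shifts in $[0,T]$ does not increase the cost. The average is a constant plus a convolution with an exponentially decaying kernel, and hence is an $\cH_\infty$ limit of elements of $\cRH_\infty$. Since $\bT_1$ is strictly proper, both costs converge. \done
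\end{pf}

The right-hand side of (\ref{cost2}) is the standard convex model matching problem \cite{F87}. The proof of Theorem~\ref{thm:dense} converts a nearly optimal solution of it into a nearly optimal coherent controller.

\section{Elimination of Additional Vacuum Noises}\label{sec:vac}
Strictly proper weights discount the noise which modulation brings in from high frequencies. We now take vacuum noise at all frequencies into account. The time-invariant controllers of \cite{JNP08,NJP09,VP17} have the form
\begin{equation}\label{noisy}
 \dot\xi=a\xi+by+b_0\nu_0+b'\nu',\qquad u=c\xi+\nu_0,
\end{equation}
where $\nu_0$ and $\nu'$ are additional independent vacuum fields. The PR conditions are $c=-Jb_0^\rT\theta^{-1}$ and $a\theta+\theta a^\rT+bJb^\rT+b_0Jb_0^\rT+b'Jb'^\rT=0$.

\begin{thm}\label{thm:vac}
Suppose $D_{22}$ is not orthogonal, $r$ is in the vacuum state, and the PR controller (\ref{noisy}) stabilizes the plant. Then, for every $\eps>0$, there exists a stabilizing periodic coherent controller in the sense of Definition~\ref{def:K}, whose variables are $\xi$ and $\mu/2$ further modes, such that the steady-state covariance matrix of $(x,\xi)$ is at all times within $\eps$ of that obtained with (\ref{noisy}).
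\end{thm}
\begin{pf}
We first change the feedthrough to $d_0$. Rename the input and output of (\ref{noisy}) as $y'$ and $u'$, and insert between this controller and the plant the system
\begin{equation}\label{cavity}
 \delta\dot w=-w+d_0y-u',\qquad u=d_0y-w,\qquad y'=d_0^\rT(u'+w).
\end{equation}
In the variables $\sqrt\delta\,w$, it satisfies (\ref{PR}) with $\Theta=J_\mu$ and describes a two-sided cavity. Setting $\delta=0$ gives $u=u'$ and $y'=y$.

After substituting $y=\Delta(C_2x+D_{21}r-D_{22}w)$, the coefficient of $w$ on the right-hand side of the first equation becomes $-O^\rT\Delta O\prec0$. The matrix $(\delta sI+O^\rT\Delta O)^{-1}$ is uniformly bounded in the closed right half-plane and converges there locally uniformly as $\delta\to0$. Eliminating $w$, we can therefore write the transfer matrix from the fields to $(x,\xi)$ as $(sI-\bA_\delta(s))^{-1}\bB_\delta(s)$. Here $\bA_\delta$ and $\bB_\delta$ are uniformly bounded and converge locally uniformly to the matrices of the original closed loop. For small $\delta$, the matrix $sI-\bA_\delta(s)$ is nonsingular in the closed right half-plane, so the new loop is stable. The covariance of $(x,\xi)$ converges by dominated convergence. Fix a small $\delta$.

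The interconnection of (\ref{noisy}) and (\ref{cavity}) is an LQSS; see \cite{GJ09} and \cite[Appendix~A]{SP17}. Its output $u$ has feedthrough $d_0$ from $y$ and none from the additional fields. Denoting its variables again by $\xi$, we can write it in the port variables as
\begin{equation}\label{anc}
 \dot\xi=\theta R\xi+b\eta+\sum_{j=1}^N\big(\tfrac12b_jJ_2b_j^\rT\theta\xi+b_j\nu_j\big),\qquad f=b^\rT\theta\xi,
\end{equation}
where each $\nu_j$ is a single vacuum field and $b_j$ has two columns.

By Lemma~\ref{lem:port}, $D_r\ne0$. Choose $v\in\mR^\mu$ with $|D_r^\rT v|=1$, and put $V:=[v\ \ {-Jv}]$. Since $D_rD_r^\rT$ commutes with $J$, we have $V^\rT D_rD_r^\rT V=I_2$ and $V^\rT D_0V=\frac12J_2$. Consider the coherent controller (\ref{portK}) with the same $R$ and with
\[
 b(t):=b+\sqrt2\sum_{j=1}^N\cos(jt/h)\,b_jV^\rT .
\]
The time averages of $b(t)$, $b(t)D_0b(t)^\rT$ and $b(t)D_rD_r^\rT b(t)^\rT$ are
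\[
 b,\qquad bD_0b^\rT+\tfrac12\sum_jb_jJ_2b_j^\rT,\qquad bD_rD_r^\rT b^\rT+\sum_jb_jb_j^\rT .
\]
The closed-loop covariance obeys $\dot\Sigma=\bA\Sigma+\Sigma\bA^\rT+\bB\bB^\rT$, where $\bA$ and $\bB$ are the closed-loop state and input matrices. By the above formulas, the averages of $\bA$ and $\bB\bB^\rT$ are exactly the corresponding matrices for (\ref{anc}). The averaging theorem \cite[Theorem~10.4]{K02} states that an exponentially stable equilibrium of the averaged equation gives rise, for small $h$, to an exponentially stable periodic solution at a distance $O(h)$. Applied to the equations for the mean and for the covariance, it proves the assertion. \done
\end{pf}

\section{Conclusion}\label{sec:conc}
Coherent control of a stabilizable and detectable linear quantum plant with a fixed set of fields has been studied for periodically modulated controllers. Unless $P_{22}$ is a constant orthogonal matrix, stabilizability is decided by the sign of the volume rate $\sigma$. One mode suffices when $\sigma<0$, and no coherent evolution in the sense of Definition~\ref{def:evol} is confining when $\sigma\>0$. For weights satisfying (\ref{roll}), the PR constraint in the weighted $\cH_2$ and $\cH_\infty$ problems reduces to a lower bound on the sum of the closed-loop exponents. This bound is absent when $D_{22}$ is not orthogonal, which includes the common case $D_{22}=0$.

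The constructions use strong and fast modulation, and the optimal costs are approached as infima. For finite $\sigma$, the classical problem on the right-hand side of (\ref{cost1}) is not claimed to be convex. We have not treated weights which violate (\ref{roll}), nor the problems of \cite{SP17} within the class of time-invariant controllers. A natural next question is how the attainable performance depends on the bandwidth and amplitude of the modulation.

\appendix
\renewcommand{\theequation}{\Alph{section}\arabic{equation}}
\setcounter{equation}{0}
\section{Stepwise Approximation of Periodic Systems}\label{app}
The following lemma is used twice in the proof of Theorem~\ref{thm:dense}. It relies on the lifting technique for sampled-data systems \cite{BP92}.

\begin{lem}\label{lem:step}
Let $\dot\bx=\bA(t)\bx+\bB\rho$, $e=\bC\bx$ be an exponentially stable system with bounded $T$-periodic $\bA$, constant $\bB$ and $\bC$, and input-output map $G$. Suppose that, for all small $h$ with $T/h$ an integer, a $T$-periodic linear system of the same order is given, with bounded coefficients (not necessarily uniformly in $h$) and input-output map $G_h$. Assume that on each step $[t_j,t_{j+1}]$, where $t_j:=jh$, its solutions satisfy
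\begin{equation}\label{step}
\begin{split}
 \bx(t_{j+1})&=\Big(I+\int_{t_j}^{t_{j+1}}\bA\,\rd t+O(h^{3/2})\Big)\bx(t_j)+\bB\int_{t_j}^{t_{j+1}}\rho\,\rd t+O(h)\rho,\\
 e&=\bC\bx(t_j)+O(h)\bx(t_j)+O(h)\rho,
\end{split}
\end{equation}
uniformly in $j$, with $\rho$ and $e$ regarded as elements of $L^2[t_j,t_{j+1}]$. Then this system is exponentially stable for small $h$, and $\|G_h-G\|_2+\|G_h-G\|_\infty=O(h^{1/2})$.
\end{lem}
\begin{pf}
The original system also satisfies (\ref{step}). Let $\Phi_{ij}$ and $\Phi^h_{ij}$ be the transition matrices of the two systems from $t_j$ to $t_i$. There is $\gamma>0$ such that $\|\Phi_{ij}\|=O(e^{-3\gamma h(i-j)})$. The one-step matrices differ by $O(h^{3/2})$, so the discrete Gronwall inequality gives $\|\Phi_{ij}^h\|=O(e^{-2\gamma h(i-j)})$ for small $h$. This proves stability. A telescoping sum then yields
\[
 \|\Phi^h_{ij}-\Phi_{ij}\|=O\big((i-j)h^{3/2}e^{-2\gamma h(i-j)}\big)=O\big(h^{1/2}e^{-\gamma h(i-j)}\big).
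\]
Split $G_h-G$ into blocks $\Gamma_{ij}$, $i\>j$, which map the input on the $j$th step to the output on the $i$th step. By (\ref{step}), $\Gamma_{jj}=O(h)$. For $i>j$, the block of each system is the product of a state-to-output operator, the transition matrix from $t_{j+1}$ to $t_i$, and an input-to-state operator. The outer factors are $O(h^{1/2})$ and differ between the two systems by $O(h)$. Hence $\Gamma_{ij}=O(h^{3/2}e^{-\gamma h(i-j)})$.

The row and column sums of the block norms are therefore $O(h^{1/2})$, which bounds $\|G_h-G\|_\infty$. The squared Hilbert-Schmidt norms in each column sum to $O(h^2)$. Since a period contains $T/h$ columns, $\|G_h-G\|_2^2=O(h)$. \done
\end{pf}

\end{document}
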